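# Energy Discrepancy with Latent Variables: An Exact Criterion for Stable Training under a Fixed Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy (ED) is a loss for energy-based models that contrasts data with randomly perturbed data. Schröder et al. (2023) prove that the data distribution minimises it for almost any choice of perturbation. They then apply it to images by fitting a latent prior to posterior samples. We determine when the guarantee survives this second step. We study population training of a well-specified prior with exact posterior sampling and a fixed decoder, where decoder and perturbation are non-degenerate and act independently on each latent block. The true prior is locally attracting for all regular models in all dimensions if and only if the decoder is *less noisy* than the perturbation in the sense of Körner and Marton. For additive Gaussian noise, this means that the perturbation variance is at least the decoder variance. When the criterion fails, training can approximate on any ball any smooth vector field that vanishes at the truth, while the negative log-likelihood remains strongly convex there. In high dimension, the sampled Gaussian loss used in practice admits the same behaviour, up to a change of time scale, at every noise level and even with exponentially many contrastive samples.

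## 1 Introduction

Energy-based models have intractable likelihoods, so they are often trained with losses that avoid the normalising constant. Energy discrepancy (Schröder et al., 2023) is such a loss, and it is specified by a perturbation $q$. Theorem 1 of that paper shows that the choice of $q$ hardly affects its validity: under a connectivity assumption, the loss is convex in the energy and identifies the data distribution.

For images, the same paper places an energy-based prior behind a decoder, following Pang et al. (2020). Latent variables are drawn from the current posterior and treated as data for ED. These samples depend on the parameter being learned, so the guarantee no longer applies. If the loss were the log-likelihood, the update would be a gradient step on the likelihood of the observations. For other losses it need not be a gradient step on anything. The closest existing analysis (Uehara et al., 2020) obtains local convergence of such schemes by assuming a bound on a spectral radius.

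We find exactly how far the guarantee extends. The answer is a classical order on noisy channels, which also decides whether secret communication is possible.

In the idealised setting of Section 2, we prove three things.

1. If the decoder is less noisy than the perturbation, training converges locally in every regular model, and globally for mixture weights bounded away from zero.
2. Otherwise, in high enough dimension, training can follow essentially arbitrary dynamics. This includes ascending the negative log-likelihood of an exponential family.
3. For additive Gaussian noise and large $d$, the sampled loss in dimension $d+1$ loses the positive result whenever it uses at most $e^{d/400}$ contrastive samples.

## 2 Training of Latent Energy-Based Priors

All spaces are standard Borel, and densities on $\mathcal Z$ refer to a fixed $\sigma$-finite measure. The decoder $k$ and the perturbation $q$ are Markov kernels from $\mathcal Z$. On $\mathcal Z^n$ they act independently on the $n$ blocks. We write $Z$ for the latent variable, $X$ for the output of $k$, and $Y$ for the output of $q$. If $Z\sim p$, these outputs have laws $pk$ and $pq$.

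**Assumption 1.** Under a positive density on $\mathcal Z$, the output $X$ is not independent of $Z$, and every function of $Z$ that almost surely equals a function of $Y$ is constant.

We assume this throughout. It does not depend on the positive density chosen. Its second part plays the role of the connectivity assumption of Schröder et al.

A *model* is a family of priors $p_\theta\propto p\,e^{u_\theta}$ on $\mathcal Z^n$. Here $p$ is a positive density, $\theta\mapsto u_\theta\in L^\infty$ is smooth on an open subset of $\mathbb R^r$ containing $0$, and $u_0=0$. The observations have law $pk$, so the true parameter is $0$. Up to a constant, the negative log-likelihood is
$$\ell(\theta)=\mathrm{KL}(pk\,\|\,p_\theta k).$$
The model is *regular* if the Fisher information $\nabla^2\ell(0)$ is non-singular.

Up to a constant independent of $\theta$, the energy discrepancy from a latent distribution $\bar p$ is
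$$\mathrm{ED}_q(\bar p,\theta)=\mathrm{KL}(\bar p\,\|\,p_\theta)-\mathrm{KL}(\bar pq\,\|\,p_\theta q)$$
(Schröder et al., 2023, Appendix A.6). Posterior sampling produces the distribution $\bar p_\theta=\mathbb E_{X\sim pk}\,p_\theta(\cdot\mid X)$. With the samples held fixed during differentiation, the mean update is
$$V(\theta)=-\nabla_{\theta'}\mathrm{ED}_q(\bar p_\theta,\theta')\big|_{\theta'=\theta}.$$
We study the flow $\dot\theta=V(\theta)$. We also study the *EM iteration*, which sends $\theta$ near $0$ to the local minimiser of $\mathrm{ED}_q(\bar p_\theta,\cdot)$ near $0$.

## 3 Stability of Energy Discrepancy

The difficulty is visible after linearising. Define operators on $L^2(p)$ by
$$Bh=\mathbb E[h(Z)\mid X],\qquad Kh=\mathbb E[Bh\mid Z],\qquad Ph=\mathbb E\big[\mathbb E[h(Z)\mid Y]\mid Z\big],\qquad A=I-P,$$
and put
$$\beta_p(g,h)=\langle Kg,Ah\rangle_{L^2(p)}.$$
For the model $u_\theta=\theta h$ we will see that $V'(0)=-\beta_p(h,h)$. Both $K$ and $A$ are positive semidefinite. They need not commute, however, so $\beta_p(h,h)$ has no evident sign.

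### 3.1 Comparing the decoder with the perturbation

**Definition 1** (Körner and Marton, 1977). The decoder $k$ is *less noisy* than $q$ if $I(W;X)\ge I(W;Y)$ for every Markov chain $W\to Z\to(X,Y)$ on a single block. Here $W$ takes finitely many values and the conditional laws of $Z$ have densities.

This holds, for example, whenever $Y$ can be simulated from $X$.

**Theorem 1.** *Suppose that $k$ is less noisy than $q$. For every $n$ and every regular model on $\mathcal Z^n$:*

1. *$DV(0)+DV(0)^\top$ is negative definite, so $0$ is locally exponentially stable for the flow.*
2. *The derivative of the EM iteration at its fixed point $0$ has spectral radius less than one.*
3. *Suppose that $p_\theta=p\,(1+\theta\cdot h)$ with $h$ bounded and centred. Let $\Theta\ni0$ be a compact convex set on which $1+\theta\cdot h$ has a positive lower bound. Then $\theta\cdot V(\theta)<0$ on $\Theta\setminus\{0\}$, and the flow projected onto $\Theta$ converges to $0$ from every starting point.*

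The third case covers the weights of a finite mixture with known components. The converse holds in a strong form.

**Definition 2.** A *target* $(F,R,\tau)$ consists of a smooth field $F:\mathbb R^r\to\mathbb R^r$ with $F(0)=0$ and numbers $R,\tau>0$. A model *realises* it with time scale $\lambda>0$ if, on the ball $|\theta|\le R$,
$$\|\lambda V-F\|_{C^1}\le\tau\qquad\text{and}\qquad\big\|\lambda\ell-\tfrac12|\theta|^2\big\|_{C^2}\le\tau .$$

**Theorem 2.** *Suppose that $k$ is not less noisy than $q$. Then every target is realised, with $\lambda=1$, by a model on $\mathcal Z^n$ for some $n$. If $F$ is linear, the model can be taken to be an exponential family.*

For small $\tau$, likelihood training of these models converges to the truth from everywhere in the ball. With $F(\theta)=\theta$, ED instead increases $\ell$ along every trajectory not started at $0$, until the trajectory leaves the ball. Other choices of $F$ give wrong attracting equilibria or attracting cycles, since hyperbolic ones persist under $C^1$ perturbation. The proofs are in Appendices A.2 and A.3.

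**Connection to Simpson's paradox.** The construction uses a latent label $b$ that is hidden from the decoder but can be recovered after the perturbation. ED therefore fits only the conditional laws given $b$. We correlate $b$ with a visible feature. We then choose a parameter that raises the feature overall while lowering it within each class, and ED corrects this parameter in the wrong direction.

### 3.2 Choices of perturbation

**Corollary 1.** *For the following pairs, Theorem 1 applies under the stated condition, and Theorem 2 applies otherwise. The last three rows have $\mathcal Z=\{\pm1\}$, with flip probabilities in $(0,\frac12)$ and erasure probabilities in $(0,1)$.*

| Decoder | Perturbation | Condition |
|---|---|---|
| $z+\mathcal N(0,\sigma^2)$ | $z+\mathcal N(0,t)$ | $t\ge\sigma^2$ |
| $Gz+\mathcal N(0,\sigma^2I)$, $G\ne0$ | $z+\mathcal N(0,T)$, $T\succ0$ | $T^{-1}\preceq G^\top G/\sigma^2$ |
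| $z+\mathcal N(0,\sigma^2)$ | Laplace noise of any scale | never |
| flip with probability $\alpha$ | flip with probability $\varepsilon$ | $\varepsilon\ge\alpha$ |
| missing with probability $\alpha$ | mask with probability $\varepsilon$ | $\varepsilon\ge\alpha$ |
| missing with probability $\alpha$ | flip with probability $\varepsilon$ | $4\varepsilon(1-\varepsilon)\ge\alpha$ |

In the last row, simulating $Y$ from $X$ requires $2\varepsilon\ge\alpha$, which is strictly stronger than stability.

The Gaussian transition has width of order $n^{-1/2}$, and mixing noise levels does not avoid it.

**Theorem 3.** *Let the decoder on $\mathbb R^n$ add $\mathcal N(0,\sigma^2I)$ noise, and let $\mathrm{ED}_t$ use $\mathcal N(0,tI)$ noise.*

1. *Let $t=(1-\varepsilon)\sigma^2$ with $0<\varepsilon\le\frac12$. Let $\Lambda_n$ be the supremum of $V'(0)$ over all $p$ and all models $u_\theta=\theta h$ with $|h|\le1$. Then $\Lambda_n\le2\varepsilon\sqrt n$. For an absolute constant $C$, we have $\Lambda_n\ge1/C$ whenever $n\ge C/\varepsilon^2$.*
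2. *Let $\Pi$ be a probability measure on $(0,\infty)$, and train with $\int\mathrm{ED}_t\,\Pi(\mathrm dt)$. The conclusions of Theorem 1 hold if $\Pi((0,\sigma^2))=0$. Those of Theorem 2 hold otherwise.*

By Theorem 2 of Schröder et al., the averaged loss is multi-scale score matching with weight $\Pi((s,\infty))$ at noise level $s$. Such a weighting is therefore stable in all dimensions exactly when it is constant below $\sigma^2$. The proofs are in Appendices A.4 and A.5.

## 4 Training with Finitely Many Contrastive Samples

In practice a latent sample $z_0$ is compared with $z_j=z_0+\sqrt t\,\xi+\sqrt t\,\xi_j$ for $j=1,\dots,M$, where the noise vectors are independent standard Gaussians. Take the stabiliser $w=1$ used in the image experiments of Schröder et al. Their loss for one sample is then
$$-\log\pi_0-\log M,\qquad \pi_j=\frac{p_\theta(z_j)}{\sum_{i=0}^Mp_\theta(z_i)}.\tag{1}$$
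In this section $V$ denotes the mean update for (1).

For a fixed regular model and $t\ge\sigma^2$, local stability holds for large $M$, because $\sum_j\pi_jh(z_j)$ tends to the exact posterior mean by the law of large numbers. The required $M$ can be exponentially large, even for smooth energies.

**Theorem 4.** *Let the decoder add $\mathcal N(0,\sigma^2I)$ noise. For all $\sigma,t>0$ and every target, there are $\lambda$ and $d_0$ with the following property. For all $d\ge d_0$ and $1\le M\le e^{d/400}$, some model on $\mathbb R^{1+d}$ trained with (1) realises the target with time scale $\lambda$. For $|\theta|\le R$, its energies are smooth in the latent variable, with Hessians of norm $O(d\log^2d)$.*

The proof, in Appendix B.1, uses an explicit prior.

### 4.1 Training the decoder

Theorem 1 also cannot be extended to jointly trained decoders.

**Proposition 1.** *For all $\sigma,t>0$ there is a Gaussian prior on $\mathbb R^2$ with one mean parameter, and a Gaussian decoder of variance $\sigma^2$ with one bias parameter, such that $\ell$ is a positive definite quadratic and the following holds. If the prior is trained with exact $\mathrm{ED}_t$ and the decoder by likelihood, the truth is a saddle of the flow for all positive learning rates.*

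The proof is in Appendix B.2.

## 5 Related Work

**Imputation with non-likelihood losses.** Uehara et al. (2020) combine EM with noise-contrastive estimation and score matching. They derive the linearisation that corresponds to our Lemma 1, and obtain local convergence when a spectral radius is below one. They verify this condition for Monte Carlo maximum likelihood and note that it is hard to prove for score matching. Theorems 1 and 2 decide when the corresponding condition for ED holds in every model. Hosseintabar et al. (2025) analyse EM for diffusion models, with bounds in terms of the error of each M-step. Our results concern restricted families, in which the choice of loss affects the M-step.

**Related loss functions.** The form of ED in Section 2 is the KL contraction of Lyu (2011). Reading a softmax loss such as (1) as a posterior over candidates is standard for ranking noise-contrastive estimation (Ma and Collins, 2018). Exponential sample sizes for importance sampling are well understood (Chatterjee and Diaconis, 2018). Theorem 4 shows that too few samples can reverse the direction of learning. MacKay (2001) and Sutskever and Tieleman (2010) exhibit failures of contrastive divergence.

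**Comparison of channels.** Lemma 2 restates the known $\chi^2$ form and tensorisation of the less noisy order (see Makur and Polyanskiy, 2018). Lemma 4 is a one-bit wiretap code (Wyner, 1975; Csiszár and Körner, 1978), proved by the resolvability method (Hayashi, 2006). We include proofs of both for completeness. The new step is the equivalence between this order and stable training.

**Arbitrary dynamics.** Universality results of the kind in Theorem 2 go back to Smale (1976) for competing species. Andrade et al. (2021) prove one for learning in games.

## 6 Discussion and Outlook

With observed data, almost any perturbation makes ED a valid loss. With posterior samples as data, a guarantee for all models requires the perturbation to be at least as noisy as the decoder.

**Limitations:** We treat population updates, exact posteriors and well-specified models, and the parameters in our theorems change the energy by bounded functions. The priors in Theorems 2 and 3 come from codes and need not be continuous. The counterexamples rule out general guarantees, but they do not show that the experiments of Schröder et al. were unstable.

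**Outlook:** We do not know which natural classes of priors, such as log-concave priors with simple statistics, remain stable below the threshold. It is also open how few dimensions suffice for Theorem 2.

## Appendix A: Proofs for the Exact Loss

The operators $K$ and $P$ are self-adjoint, lie between $0$ and $I$, and contract $L^1$ and $L^\infty$. Moreover,
$$\langle h,Kh\rangle=\|Bh\|_2^2,\qquad\langle g,Ah\rangle=\mathbb E\operatorname{Cov}(g,h\mid Y).$$
The form $\beta$ vanishes when either argument is constant. A subscript on an operator indicates the prior.

### A.1 The training field

**Lemma 1.** *Consider any two channels and any model, and put $s=\nabla u_\theta|_{\theta=0}$. Then*
$$V(\theta)=\beta_{p_\theta}(p/p_\theta,\nabla u_\theta),\qquad\partial_iV_j(0)=-\beta_p(s_i,s_j),\qquad\nabla^2\ell(0)=\operatorname{Cov}(Bs).$$
*If $u_\theta=\lambda^{-1/2}g_\theta$, then on a fixed ball, as $\lambda\to\infty$,*
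$$\lambda V\to-\beta_p(g_\theta,\nabla g_\theta)\ \text{ in }C^1,\qquad\lambda\ell\to\tfrac12\operatorname{Var}(Bg_\theta)\ \text{ in }C^2.$$
*The rate depends only on $r$ and the $C^2$ norm of $\theta\mapsto g_\theta\in L^\infty$.*

*Proof.* Write $p_u\propto pe^u$ for $u\in L^\infty$. Up to a constant, the loss is
$$-\mathbb E_{\bar p}u+\mathbb E_{\bar pq}\log\mathbb E_p[e^u\mid Y].$$
Its derivative in direction $h$ is $-\mathbb E_{\bar p}A_uh$. The density of $pk$ relative to $p_uk$ is $B_u(p/p_u)$, so $\bar p_u=p_uK_u(p/p_u)$. The update in direction $h$ is therefore
$$\mathcal V(u)[h]=\beta_{p_u}(p/p_u,h).$$
Also $\ell(u)=\log\mathbb E_pe^u-\mathbb E_{pk}\log B(e^u)$.

We have $B_ug=B(ge^u)/B(e^u)$, and likewise for conditioning on $Y$. Thus $\mathcal V$ and $\ell$ are built from exponentials, products, fixed $L^\infty$ contractions, and reciprocals and logarithms of functions lying between $e^{-\|u\|_\infty}$ and $e^{\|u\|_\infty}$. Hence they are smooth, and each of their derivatives is bounded on the unit ball of $L^\infty$ by an absolute constant.

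Since $p/p_u=1-u+\mathbb E_pu+O(\|u\|_\infty^2)$, expanding gives
$$\mathcal V(u)=-\beta_p(u,\cdot)+O(\|u\|_\infty^2),\qquad\ell(u)=\tfrac12\operatorname{Var}(Bu)+O(\|u\|_\infty^3).$$
The claims follow from Taylor's theorem and the chain rule. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *If $k$ is less noisy than $q$, then $P\preceq K$ for every density on every $\mathcal Z^n$.*

*Proof.* By density, it suffices to consider bounded $h$. Let $n=1$ and centre $h$. Take a uniform sign $W$, and let $Z$ have conditional density $p(1+\eta Wh)$. Then
$$I(W;X)=\tfrac12\eta^2\langle h,Kh\rangle+O(\eta^4),$$
and the same holds with $Y$ and $P$. Letting $\eta\to0$ proves the claim.

For general $n$, fix $i$ and condition on $S=(X_1,\dots,X_{i-1},Y_{i+1},\dots,Y_n)$. Given $S$, the block $Z_i$ has a density. Given $Z_i$, the pair $(X_i,Y_i)$ is independent of $(Z,S)$. The case $n=1$, applied to $\mathbb E[h\mid S,Z_i]$, gives
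$$\|\mathbb E[h\mid S,Y_i]\|_2\le\|\mathbb E[h\mid S,X_i]\|_2.$$
Chain these inequalities over $i$. ∎

Next, $P$ fixes only constants on $\mathcal Z^n$. For one block this is Assumption 1, so the powers of $P$ converge strongly to the projection onto constants. The same then holds for a product prior. Being a function of $Y$ depends only on null sets, so the claim extends to every positive prior.

**Lemma 3.** *Suppose that $P\preceq K$ and that $P$ fixes only constants. If $h$ is complex-valued and $Bh$ is not constant, then*
$$|\langle(I-K)h,Ah\rangle|<\langle h,Ah\rangle.$$
*In particular, $\beta(h,h)>0$ when $h$ is real.*

*Proof.* Since $0\preceq I-K\preceq A\preceq I$,
$$\|Ah\|_2^2\le\langle h,Ah\rangle,\qquad\|(I-K)h\|_2^2\le\langle h,(I-K)h\rangle\le\langle h,Ah\rangle.$$
Cauchy–Schwarz gives the weak inequality. As $h$ is not constant, $\langle h,Ah\rangle>0$, so equality would force equality throughout the display. This gives $(A-A^2)h=0$ and $(K-P)h=0$. The first says that $APh=0$, so $Ph$ is constant. The second then makes $Kh$ constant, and $\operatorname{Var}(Bh)=\operatorname{Cov}(h,Kh)=0$, a contradiction.

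The last claim follows from $\beta(h,h)=\langle h,Ah\rangle-\langle(I-K)h,Ah\rangle$. ∎

*Proof of Theorem 1.* For $\zeta\in\mathbb C^r\setminus\{0\}$, put $h_\zeta=\zeta\cdot s$. By regularity, $Bh_\zeta$ is not constant. For real $\zeta$ we get $\zeta^\top DV(0)\zeta=-\beta(h_\zeta,h_\zeta)<0$, which proves part 1.

The Hessian of $\mathrm{ED}_q(p,\cdot)$ at $0$ is $H=(\langle s_i,As_j\rangle)_{ij}\succ0$. By the implicit function theorem, the EM iteration is well defined near $0$ and has derivative $H^{-1}(H+DV(0))$. The $(j,i)$ entry of $H+DV(0)$ is $\langle(I-K)s_i,As_j\rangle$. An eigenvector $\zeta$ therefore has eigenvalue
$$\langle(I-K)h_\zeta,Ah_\zeta\rangle\big/\langle h_\zeta,Ah_\zeta\rangle,$$
and Lemma 3 proves part 2.

In part 3, put $f=p/p_\theta$. Then $\theta\cdot\nabla\log p_\theta=1-f$, so Lemma 1 gives
$$\theta\cdot V(\theta)=-\beta_{p_\theta}(f,f).$$
For $\theta\ne0$, regularity shows that $B_{p_\theta}f=1/(1+\theta\cdot Bh)$ is not constant. Hence $\theta\cdot V(\theta)<0$. Since $\Theta$ is convex and contains $0$, the projected flow satisfies $\theta\cdot\dot\theta\le\theta\cdot V(\theta)$. Continuity and compactness give convergence. ∎

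### A.3 Proof of Theorem 2

We first construct the label, then correlate it with a visible block, and finally assemble the vector field.

**Lemma 4.** *Suppose that $I(W;Y)-I(W;X)=4\Delta>0$ for some $W$ as in Definition 1, and let $0<\delta<1$. For all large $m$ there are a positive density $\mu$ on $\mathcal Z^m$ and a function $b:\mathcal Z^m\to\{\pm1\}$, uniform under $\mu$, such that:*

- *(hidden) the laws of $X$ given $b=1$ and given $b=-1$ are within total variation distance $\delta$;*
- *(recoverable) some function $\hat b(Y)\in\{\pm1\}$ differs from $b$ with probability at most $\delta$.*

*If $\Delta\le1$ and both information densities have variance at most $C_0$, then $m\ge C(C_0,\delta)/\Delta^2$ suffices.*

*Proof.* Let $\imath_X(w,x)$ be the logarithm of the density of $X$ given $W=w$ relative to the law of $X$, summed over $m$ blocks. Define $\imath_Y$ in the same way. Let $\bar I$ be the average of the two mutual informations.

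Draw $N=\lceil e^{m\bar I}\rceil$ independent words $w^1,\dots,w^N$, each made of $m$ independent copies of $W$. Let $\nu_+$ be the average of the laws of $Z\in\mathcal Z^m$ given these words. Let $\nu_-$ be the unconditional product law.

The density of $\nu_+k$ relative to $\nu_-k$ is $N^{-1}\sum_je^{\imath_X(w^j,x)}$. Split each term according to whether $\imath_X\le m(\bar I-\Delta)$. The average of the small terms has variance at most $e^{-m\Delta}$, so
$$\mathbb E\,\mathrm{TV}(\nu_+k,\nu_-k)\le e^{-m\Delta/2}+\mathbb P\big(\imath_X>m(\bar I-\Delta)\big).$$
Here and below, $\mathbb P$ is the joint law of a word and its own output. For $D=\{y:\max_j\imath_Y(w^j,y)>m(\bar I+\Delta)\}$ we have
$$\mathbb E\,\nu_-q(D)\le2e^{-m\Delta},\qquad\mathbb E\,\nu_+q(D^c)\le\mathbb P\big(\imath_Y\le m(\bar I+\Delta)\big),$$
where the first bound uses Markov's inequality and a union bound.

Both thresholds are at distance $m\Delta$ from the respective means. By the law of large numbers, for large $m$ some choice of words makes all three errors at most $\eta=\delta/10$. Chebyshev's inequality gives the quantitative statement.

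Mix both $\nu_\pm$ with one positive density, at weight $\eta$. The errors are now at most $2\eta$. Put $b(v)=1$ if $q(D\mid v)>\frac12$, and $b(v)=-1$ otherwise. By Markov's inequality, $\nu_\pm(b\ne\pm1)\le4\eta$. Thus $\mu_\pm=\nu_\pm(\cdot\mid b=\pm1)$ is within $4\eta$ of $\nu_\pm$ in total variation. Take $\mu=\frac12(\mu_++\mu_-)$, and let $\hat b=1$ exactly on $D$. ∎

Fix a positive density $\rho$ on one block. By Assumption 1 there is a centred $f$ with $|f|\le\frac12$ and $B_\rho f\ne0$. Then $\phi=K_\rho f$ is centred and non-zero, so
$$\kappa:=\tfrac12\,\mathbb E_\rho\operatorname{Var}(\phi\mid Y)>0.$$

**Lemma 5.** *Let $\mu$ and $b$ have the properties in Lemma 4. On $\mathcal Z\times\mathcal Z^m$ define*
$$p(z,v)=\rho(z)\mu(v)\big(1+b(v)\phi(z)\big),\qquad c(z,v)=b(v)-\phi(z).$$
*Then $p$ is a positive density, and*
$$\|Bf\|_2\ge\|B_\rho f\|_2,\qquad\|Bc\|_1\le6\delta,\qquad\beta_p(f,c)\le-\kappa+8\delta.$$

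*Proof.* The marginals of $p$ are $\rho$ and $\mu$. The blocks $z$ and $v$ are independent given $b$, and $\mathbb E[b\mid z]=\phi(z)$. Write $X=(X',X'')$ for the outputs of $z$ and $v$. The first inequality holds because $X'$ is part of $X$.

Replacing $X''$ by an independent copy changes the law of $(z,b,X',X'')$ by at most $\delta$ in total variation. Let $g=g(z,b)$ be bounded and let $|\psi|\le1$. After the replacement, $(g-\mathbb E[g\mid X'])\psi(X)$ has mean zero. Taking the supremum over $\psi$ gives
$$\|Bg-\mathbb E[g\mid X']\|_1\le4\delta\|g\|_\infty.$$
Since $\mathbb E[c\mid z]=0$ and $|c|\le\frac32$, we get $\|Bc\|_1\le6\delta$. Taking $g=f$ and conditioning on $(z,v)$ gives $\|Kf-\phi\|_1\le2\delta$. As $|Ac|\le3$,
$$\beta_p(f,c)\le\langle\phi,Ab\rangle-\langle\phi,A\phi\rangle+6\delta.$$

Recoverability bounds the first term:
$$\langle\phi,Ab\rangle=\mathbb E\big[(\phi-\mathbb E[\phi\mid Y])(b-\hat b)\big]\le2\delta.$$
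For the second term, $p\ge\frac12\rho\otimes\mu$ gives
$$\langle\phi,A\phi\rangle=\min_\psi\mathbb E_p(\phi-\psi(Y))^2\ge\tfrac12\min_\psi\mathbb E_{\rho\otimes\mu}(\phi-\psi(Y))^2=\kappa.\qquad∎$$

**Lemma 6.** *For every target and every $C_1$ there are $\eta,\delta_1>0$ and an integer $\lambda$ with the following property, for any positive prior and any two channels. Suppose that $a_i,c_i$, for $i\le2r$, are bounded by $C_1$ and satisfy, each to within $\delta_1$,*
$$\beta(a_i,a_j)=0,\quad\beta(a_i,c_j)=-\mathbf 1_{i=j},\quad\operatorname{Cov}(Ba_i,Ba_j)=\mathbf 1_{i=j},\quad\|Bc_i\|_2=0.\tag{2}$$
*Then the target is realised with time scale $\lambda$ by $u_\theta=\lambda^{-1/2}g_\theta$, where*
$$g_\theta=\sum_{j=1}^r\big(\eta F_j(\theta)\,a_j+\eta^{-1}\theta_j\,c_j+\theta_j\,a_{r+j}\big).$$

*Proof.* Note that $|\beta(c_i,h)|\le\|Bc_i\|_2\|h\|_2$. If (2) held exactly, bilinearity would give
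$$-\beta(g_\theta,\nabla g_\theta)=F(\theta),\qquad\operatorname{Var}(Bg_\theta)=|\theta|^2+\eta^2|F(\theta)|^2.$$
Choose $\eta$ so that $\eta^2|F|^2$ has $C^2$ norm at most $\tau/3$ on the ball. Next choose $\delta_1$ so that the errors in (2) contribute at most $\tau/3$. Finally, choose $\lambda$ so that the errors in Lemma 1 are at most $\tau/3$. ∎

*Proof of Theorem 2.* Apply Lemmas 4 and 5 with $\delta\to0$, and put
$$a=\frac1{\|Bf\|_2}\Big(f-\frac{\beta(f,f)}{\beta(f,c)}\,c\Big),\qquad\tilde c=-\frac{\|Bf\|_2}{\beta(f,c)}\,c.$$
These functions stay uniformly bounded, and $\|Bc\|_2^2\le9\delta$. Hence
$$\beta(a,a)\to0,\qquad\beta(a,\tilde c)\to-1,\qquad\operatorname{Var}(Ba)\to1,\qquad\|B\tilde c\|_2\to0.$$

Take the product of $2r$ copies of $p$, and let $a_i,c_i$ be $a,\tilde c$ on the $i$th copy. Terms involving different copies vanish by independence, so Lemma 6 applies.

Both $V$ and $\ell$ add over independent factors that share the parameter. The product of $\lambda$ copies of the resulting model therefore has time scale one. If $F$ is linear, then $u_\theta$ is linear in $\theta$. ∎

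### A.4 Proof of Corollary 1

The first row is a case of the second. If $T^{-1}\preceq G^\top G/\sigma^2$, then $Y$ can be simulated by adding Gaussian noise to $(G^\top G)^{-1}G^\top X$. Conversely, apply Lemma 2 to a standard Gaussian prior and linear $h$. This gives $(I+G^\top G/\sigma^2)^{-1}\preceq(I+T^{-1})^{-1}$, which is the stated condition.

For Laplace noise of scale $\alpha$, take a standard Gaussian prior and $h=\sin(\omega z)$. Then $\|Bh\|_2\le\exp(-\omega^2\sigma^2/(2+2\sigma^2))$, whereas
$$\langle h,Ph\rangle^{1/2}\ge\mathbb E[h(Z)\sin(\omega Y)]=\frac{\mathbb E\sin^2(\omega Z)}{1+\alpha^2\omega^2}.$$
So $P\preceq K$ fails for large $\omega$.

For binary $Z$, take the uniform prior and $h(z)=z$. The squared norm of the conditional mean is $(1-2\varepsilon)^2$ for a flip probability $\varepsilon$, and $1-\varepsilon$ for an erasure probability $\varepsilon$. Lemma 2 now gives necessity in the last three rows.

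Sufficiency in the fourth and fifth rows follows by simulating $Y$ from $X$. In the last row it follows from $I(W;X)=(1-\alpha)I(W;Z)$ and the inequality $I(W;Y)\le(1-2\varepsilon)^2I(W;Z)$ for bit flips (Ahlswede and Gács, 1976). ∎

### A.5 Proof of Theorem 3

*Part 1.* Rescale so that $\sigma=1$. Since $X$ can be simulated from $Y$, we have $P-K\succeq0$. Using $K(I-K)\succeq0$ and then Cauchy–Schwarz for the form of $P-K$,
$$-\beta(h,h)\le\langle Kh,(P-K)h\rangle\le\sup_{|g|\le1}\big(\mathbb E\operatorname{Var}(g\mid X)-\mathbb E\operatorname{Var}(g\mid Y)\big).$$
Evaluate the optimal $Y$-based estimator of $g$ at $X$. Its squared error lies in $[0,4]$, so the right side is at most $4\,\mathrm{TV}(\mathcal N(0,tI),\mathcal N(0,I))$. The corresponding KL divergence is at most $n\varepsilon^2/2$. Pinsker's inequality gives the bound $2\varepsilon\sqrt n$.

For the lower bound, let $W$ be a uniform sign and let $Z=W+\xi$ with $\xi$ standard Gaussian. The derivative of $I(W;\sqrt sW+\xi)$ in $s$ is half the minimum mean-square error for $W$ (Guo et al., 2005). This is bounded below for $s\in[\frac12,\frac23]$. Hence $\Delta$ is at least a constant multiple of $\varepsilon$. The information densities have uniformly bounded variance, so for fixed $\delta$, Lemma 4 applies to all $m\ge C/\varepsilon^2$.

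In Lemma 5, take $\rho=\mathcal N(0,1)$ and $f=\frac12\operatorname{sign}$. The constant $\kappa=\kappa_t$ is non-decreasing in $t$, so $\kappa_t\ge\kappa_{1/2}>0$. For $h=f+c/\kappa_{1/2}$ we obtain
$$\beta(h,h)\le\tfrac14-1+O(\delta),$$
with an absolute implied constant. Fix a small $\delta$, and divide $h$ by its supremum norm, which is bounded by an absolute constant.

*Part 2.* The averaged loss is ED for the channel that draws $t\sim\Pi$ and outputs $(t,Y_t)$. Its operator is $P=\int P_t\,\Pi(\mathrm dt)$. If $\Pi((0,\sigma^2))=0$, then $P\preceq K$ and $P$ fixes only constants. These are all the properties used to prove Theorem 1.

Otherwise choose $t_0<\sigma^2$ with $\bar\kappa=\int_{(0,t_0]}\kappa_t\,\Pi(\mathrm dt)>0$. Then choose $t_1\in(t_0,\sigma^2)$ with $\Pi((t_0,t_1))\le\bar\kappa/2$. Lemma 4, applied to the variances $t_1$ and $t_0$, gives a label that is hidden at all variances at least $t_1$ and recoverable at all variances at most $t_0$. For the prior of Lemma 5 there are three cases.

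- For $t\le t_0$, we have $\beta_t(f,c)\le-\kappa_t+8\delta$.
- For $t\ge t_1$, the argument that bounds $Bc$ also gives $\|P_tc\|_1\le6\delta$. Hence $|\beta_t(f,c)|\le|\langle f,Kc\rangle|+|\langle Kf,P_tc\rangle|\le6\delta$.
- For $t_0<t<t_1$, we have $|\beta_t(f,c)|\le1$.

Thus $\beta(f,c)\le-\bar\kappa/2+8\delta$. The rest of the proof of Theorem 2 is unchanged, because its product identities hold for each $t$. ∎

## Appendix B: Proofs for the Practical Algorithm

### B.1 Proof of Theorem 4

**The sampled loss is an exact ED.** Let $\gamma_t$ be the $\mathcal N(0,tI)$ density. Given $z_0$, the other candidates have joint density $\int\prod_{j=0}^M\gamma_t(z_j-y)\,\mathrm dy$, which is symmetric in all $M+1$ points. Consider the channel that outputs these points in random order. Its posterior puts weight $\pi_j$ on $z_j$.

The negative gradient of (1) is $\nabla u_\theta(z_0)-\sum_j\pi_j\nabla u_\theta(z_j)$. Its mean given $z_0$ is $A\nabla u_\theta$ for this channel. Lemmas 1 and 6 therefore apply, and it suffices to verify (2).

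Let $Q_M(\phi,\psi)=\langle\phi,A\psi\rangle$ for this channel in one dimension, with the standard Gaussian prior $\gamma$. Revealing the unordered pair $\{z_0,z_1\}$ can only reduce the mean conditional variance, so $Q_M\succeq Q_1$. Moreover,
$$Q_1(\phi,\phi)=\mathbb E\big[\pi_0\pi_1(\phi(z_0)-\phi(z_1))^2\big]$$
is positive for non-constant bounded continuous $\phi$.

**The prior.** Write the latent variable as $(z,v)\in\mathbb R\times\mathbb R^d$. With $\omega=\log d$, define
$$\Gamma(v)=\prod_{i=1}^d\big(1+\tfrac12\sin\omega v_i\big),\qquad\mu_-=\mathcal N(0,d^4I),\qquad\mu_+=\Gamma\mu_-,$$
$$p=\gamma\otimes\tfrac12(\mu_++\mu_-),\qquad b=\frac{\Gamma-1}{\Gamma+1}.$$
Since the sine is odd, $\mu_+$ is a probability density. All limits below are as $d\to\infty$, uniformly in $M\le e^{d/400}$.

**The decoder does not see $b$.** Under $\mu_-$, the posterior of each $v_i$ is Gaussian, with variance at least $\sigma^2/2$ for large $d$. The posterior mean of $\sin\omega v_i$ is then at most $e^{-\omega^2\sigma^2/4}$ in absolute value. Since $b\,(\mu_++\mu_-)=\mu_+-\mu_-$ and both $\mu_\pm$ are products,
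$$\|Bb\|_1=\mathrm{TV}(\mu_+k,\mu_-k)\le d\,e^{-\omega^2\sigma^2/4}\to0.\tag{3}$$

**The sampled loss ignores $\mu_+$.** By the binomial series, the average of $(1+\frac12\sin)^{1/2}$ over a period is at most $1-\frac1{64}<e^{-1/100}$. If a Gaussian variable has variance at least $\min(2t,1)$, then $\omega$ times it becomes uniform modulo $2\pi$, uniformly in its mean.

Write the candidates as $(z_j,v^j)$. For large $d$, it follows that $\mathbb E\sqrt\Gamma\le e^{-d/100}$ under $\mu_-$, and also for each $v^j$ with $j\ge1$ given $v^0$. Note that $\mathbb E_{\mu_+}\Gamma^{-1/2}=\mathbb E_{\mu_-}\Gamma^{1/2}$. Markov's inequality and a union bound show that, with probability $1-O(Me^{-d/200})$:

- $\Gamma(v^j)\le e^{-d/100}$ for all $j\ge1$;
- $\Gamma(v^0)\le e^{-d/100}$ if $v^0$ is drawn from $\mu_-$;
- $\Gamma(v^0)\ge e^{d/100}$ if $v^0$ is drawn from $\mu_+$.

With probability tending to one, we also have $|v^0|\le d^3$ and $|v^j-v^0|^2\le8td$ for all $j$. This uses $\mathbb E|v^0|^2=d^5$ and $\mathbb P(\chi^2_d>4d)\le e^{-d/2}$. On this event, $\mu_-(v^j)/\mu_-(v^0)=1+O(d^{-1/2})$ for all $j$.

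Consequently, if $v^0\sim\mu_+$, then with probability tending to one
$$1-\pi_0\le2Me^{-d/100}\gamma(0)/\gamma(z_0),$$
so $\pi_0\to1$ in probability. If $v^0\sim\mu_-$, then with probability tending to one, uniformly in $j$,
$$b(v^j)=-1+o(1),\qquad\pi_j=(1+o(1))\frac{\gamma(z_j)}{\sum_i\gamma(z_i)}.$$

Let $g=f(z)\chi_1(b)$ and $h=\psi(z)\chi_2(b)$, where $f,\psi$ are uniformly bounded and $\chi_1,\chi_2$ are fixed affine functions. Since $z$ and $v$ are independent, (3) gives
$$Bg=\chi_1(0)B_\gamma f+o(1),\qquad Kg=\chi_1(0)K_\gamma f+o(1)\qquad\text{in }L^2.\tag{4}$$
Now $\beta(g,h)$ is the mean of $Kg(z_0,v^0)\,\big(h(z_0,v^0)-\sum_j\pi_jh(z_j,v^j)\big)$. The component $\mu_+$ contributes $o(1)$, and we obtain
$$\beta(g,h)=\tfrac12\chi_1(0)\chi_2(-1)\,Q_M(K_\gamma f,\psi)+o(1).\tag{5}$$

**The model.** Gaussian convolution is injective on $L^1$, so $B_\gamma$ is injective. Choose $f_1,\dots,f_{2r}$ in the span of $\sin z,\dots,\sin2rz$ such that the $B_\gamma f_i$ are orthonormal. The functions $\phi_i=K_\gamma f_i$ are centred. They are linearly independent because $\langle f_j,\phi_i\rangle=\mathbf 1_{i=j}$.

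Choose $\psi_j$ in their span with $Q_M(\phi_i,\psi_j)=\mathbf 1_{i=j}$. Since $Q_M\succeq Q_1\succ0$ on that span, the $\psi_j$ and their first two derivatives are bounded uniformly in $M$. Put
$$a_i=(1+b)f_i,\qquad c_i=2b\,\psi_i.$$
By (4) and (5), the relations (2) hold with errors tending to zero. Lemma 6 realises the target with a $\lambda$ independent of $d$ and $M$.

Finally, $|\nabla\log\Gamma|^2\le d\omega^2$ and $\|\nabla^2\log\Gamma\|=O(\omega^2)$. Both $\log(1+\Gamma)$ and $b$ are functions of $\log\Gamma$ with bounded first and second derivatives. This gives the Hessian bound. ∎

### B.2 Proof of Proposition 1

Let $\Sigma=\operatorname{diag}(1,2)$, $S=t(\Sigma+tI)^{-1}$ and $\Omega=(\Sigma+\sigma^2I)^{-1}$. Put $e=(1,1)^\top$ and $e'=e+Se$. The vectors $e$ and $Se$ are linearly independent.

Take the prior $\mathcal N(\theta e,\Sigma)$ and the decoder $\mathcal N(z+\vartheta e',\sigma^2I)$, with true parameters $\theta=\vartheta=0$. Writing $m=\theta e+\vartheta e'$, we have $\ell=\frac12m^\top\Omega m$, which is positive definite in $(\theta,\vartheta)$.

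The posterior samples satisfy $\mathbb E[z-\theta e]=-\Sigma\Omega m$. The operator $A$ maps the score $e^\top\Sigma^{-1}(z-\theta e)$ to $e^\top\Sigma^{-1}S(z-\theta e)$. The joint flow is therefore
$$\dot\theta=-(Se)^\top\Omega m,\qquad\dot\vartheta=-e'^\top\Omega m.$$
Its matrix has determinant
$$\det[Se,e']\,\det\Omega\,\det[e,e']=-\det\Omega\,\big(\det[e,Se]\big)^2<0.$$
Positive learning rates preserve this sign, so the truth is a saddle. ∎
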